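# On the Exact Price of Over-specification in Softmax Gating Mixture of Polynomial Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax gating mixture of experts (MoE) is usually fitted with more experts than the data require. For linear and polynomial experts fitted by least squares, existing theory shows that no polynomial rate holds under Voronoi losses, and this has been read as exponential sample complexity. We determine the rates for the *routed expert*, the polynomial that the gate assembles for each input. With $k_*$ true and $k$ fitted experts of degree $p$, least squares attains the local minimax rate $n^{-1/(2r)}$, where $r$ is an explicit rational number comparable to $(p+1)k/k_*$ once $k\ge 2k_*$. The formula is exact for almost every true model under a diameter condition on the gates. For many $k$ it is exact without that condition. For arbitrary true models, we show that the rate is polynomial for fixed $k$, becomes logarithmic when $k$ is a small multiple of $\log n/\log\log n$, and fails to vanish when $k$ is a large multiple. In contrast, sigmoid and tanh experts cease to be identifiable at $k=3k_*$.

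## 1. Introduction

The softmax gating MoE of Jacobs et al. (1991) combines several regression functions, called experts, with weights that depend on the input. The fitted experts are meant to describe the response in different parts of the input space. It is therefore important to know how many samples are needed to learn them, particularly when their number is unknown and has been over-specified.

For Gaussian MoE models, Ho et al. (2022) and Nguyen et al. (2023) tied the rates of maximum likelihood estimation to systems of polynomial equations. Zhang & Zhang (2026) found the exact order of the softmax system, and Do et al. (2026) showed how merging fitted components improves the rates.

The regression version of the model was studied by Nguyen, Ho & Rinaldo (2024). They proved that linear experts admit no polynomial rate under Voronoi losses, suggested that the rate could be $1/\log n$, and recommended sigmoid or tanh experts instead. Their subsequent paper (2025) concludes that linear experts need exponentially many samples. Neither paper gives an upper bound for these experts.

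Voronoi losses, however, charge for two changes that leave the regression function unchanged:

- *Splitting* replaces an expert $h$ by $h+c$ and $h-c$, with the same gate vector and half the weight each. This is the mechanism behind the lower bound above.
- *Replication* multiplies the softmax numerator and denominator by a common factor such as $1+e^{v^\top x}$. Zhang & Zhang (2026) noted this symmetry in the Gaussian model and suggested passing to a quotient loss.

It has thus remained open how fast the identifiable part of the experts can be learned.

**Set-up.** We observe an i.i.d. sample from
$$Y=f_{G_*}(X)+\varepsilon,\qquad X\sim\mu,\qquad \varepsilon\mid X\sim\mathcal N(0,\nu).$$
For a mixing measure $G=\sum_i w_i\delta_{(\beta_i,\eta_i)}$, the regression function is
$$f_G(x)=\sum_i\pi_i(x)h_i(x),\qquad \pi_i(x)=\frac{w_ie^{\beta_i^\top x}}{D_G(x)},\qquad D_G(x)=\sum_iw_ie^{\beta_i^\top x}.$$
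Here $h_i$ is the polynomial on $\mathbb R^d$ of degree at most $p\ge1$ with coefficient vector $\eta_i$. The class $\mathcal G_k$ consists of the measures with at most $k$ components and $(\log w_i,\beta_i,\eta_i)\in\Theta$. The true measure $G_*$ has $k_*\le k$ components, whose parameters carry a star. The least squares estimator (LSE) $\widehat G_n$ minimizes $\sum_{l=1}^n(Y_l-f_G(X_l))^2$ over $\mathcal G_k$.

We define the *routed expert* and its loss by
$$H_G(x,x'):=\sum_i\pi_i(x)h_i(x'),\qquad \mathcal L(G,G'):=\|H_G-H_{G'}\|_{L^2(\mu\otimes\mu)}.$$
Thus $H_G(x,\cdot)$ is the polynomial that the model uses at the input $x$. For linear experts it records the local slope and intercept $\sum_i\pi_i(x)(a_i,b_i)$. Such gate-averaged parameters also appear in the architecture of Muqeeth et al. (2024).

Both splitting and replication preserve $H_G$. The data reveal only its diagonal $f_G(x)=H_G(x,x)$, so the problem is to separate the variation due to the experts from the variation due to the gate.

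**Challenges.** There are two main obstacles.

**(C.1) The fitted gates need not approach the true ones.** Because of replication, a Taylor expansion around $G_*$ does not cover all good fits. We use divisibility of exponential sums, in the spirit of Ritt (1927), together with a coloring of the lattice generated by the true gates. This shows that the fitted gates fluctuate around only $\lfloor k/k_*\rfloor$ offsets.

**(C.2) The hardest fits have several scales.** Gates that collide at a single scale give integer exponents, as in classical mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020) and confluent Prony systems (Batenkov & Diab, 2022). Here the numerator and denominator must cancel together, and three scales can do better than one. We need an inverse inequality that is sharp over all such configurations.

**Table 1.** Rates for linear experts with $k_*\ge3$, under the conditions of Theorem 4.3(c).

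| Number of fitted experts | Rate |
|---|---|
| $k=k_*$ | $n^{-1/2}$ |
| $k_*<k<2k_*$ | $n^{-1/4}$ |
| $k=2k_*$ | $n^{-1/6}$ |
| $k=2k_*+1$ | $n^{-1/8}$ |
| $2k_*+2\le k\le3k_*$ | $n^{-1/10}$ |
| $k=3k_*+1$ | $n^{-1/12}$ |
| $k=3k_*+2$ | $n^{-1/14}$ |
| $3k_*+3\le k\le 4k_*+1$ | $n^{-1/16}$ |
| $k=11k_*+4$, with $k_*\ge5$ | $n^{-7/338}$ |

**Overall contributions.** We prove three results.

**1. Polynomial, logarithmic and inconsistent regimes.** Theorem 3.1 gives a polynomial inverse bound with no separation or genericity assumption. A companion lower bound locates the logarithmic rates at $k\asymp\log n/\log\log n$.

**2. The exact exponent.** Our main result, Theorem 4.3, gives the exponent in closed form as a function of $k$, $k_*$ and $p$, in every dimension. The upper and lower bounds match without logarithmic factors.

**3. Non-linear experts.** The lower bound of Theorem 3.1 also applies to ReLU and GELU networks with two idle units. Proposition 3.3 shows that, for sigmoid and tanh experts, even the routed expert is not identifiable.

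**Practical implications.** **(i)** The cost of surplus experts is governed by the ratio $k/k_*$. **(ii)** Replacing linear experts by standard non-linear ones does not by itself remove this cost.

**Outline.** Section 2 reduces the problem to a modulus of continuity. Section 3 treats arbitrary true models, Section 4 gives the exact exponent, and Section 5 discusses limitations. All proofs are in the appendices.

**Notations.** We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. Constants may depend on $d,p,\Theta,\mu,\nu,G_*$ and $k$ unless stated otherwise. For functions, $\|\cdot\|$ is the $L^2(\mu)$ norm. The first coordinate vector is $e_1$.

## 2. From the Regression Function to the Experts

**Assumptions.** We use the following throughout.

**(A.1)** The set $\Theta$ is compact.

**(A.2)** The measure $\mu$ has bounded support and dominates a positive multiple of Lebesgue measure on some ball $\mathbb B$.

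**(A.3)** For some $\varrho\in(0,1]$ and every $j$, the set $\Theta$ contains all points with $|\log w-\log w_j^*|\le1$, $\|\beta-\beta_j^*\|\le\varrho$ and $\|\eta-\eta_j^*\|\le\varrho$. This is needed only for lower bounds.

Following Donoho & Liu (1991), define the modulus
$$\omega_k(\delta):=\sup\{\mathcal L(G,G_*):G\in\mathcal G_k,\ \|f_G-f_{G_*}\|\le\delta\}.$$
Let $\mathcal U_n:=\{G\in\mathcal G_k:\|f_G-f_{G_*}\|\le n^{-1/2}\}$. The local minimax risk and the local risk of the LSE are
$$\mathfrak M_n(k):=\inf_{\overline G_n}\sup_{G\in\mathcal U_n}\mathbb E_G\mathcal L(\overline G_n,G),\qquad \mathfrak L_n(k):=\sup_{G\in\mathcal U_n}\mathbb E_G\mathcal L(\widehat G_n,G).$$

**Theorem 2.1.** *There are constants $C_k$, and constants $c,C>0$ independent of $k$, such that*
$$\sup_{G\in\mathcal G_k}\mathbb E_G\|f_{\widehat G_n}-f_G\|\le\min\{C_kn^{-1/2},\,C(k/n)^{1/4}\}$$
*and*
$$c\,\omega_k(n^{-1/2})\le\mathfrak M_n(k)\le\mathfrak L_n(k)\le2\sup_{G\in\mathcal U_n}\mathbb E_G\,\omega_k\big(\|f_{\widehat G_n}-f_G\|+n^{-1/2}\big).$$

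The proof is in Appendix A.2. It remains to compute $\omega_k$.

## 3. Arbitrary True Models

**Theorem 3.1.** *The following bounds hold for $0<\delta\le1$.*

*(a) With $c,C>0$ depending only on $d,p,\Theta,\mu$,*
$$\omega_k(\delta)\le C(kk_*)^2\,\delta^{c/(kk_*)}.$$

*(b) If $m:=\lfloor k/k_*\rfloor\ge2$, then, with $c>0$ independent of $k$,*
$$\omega_k(\delta)\ge c\min\{1,\ m\,\delta^{1/(2m-1)}\}.$$

**Corollary 3.2.** *For $k\ge2k_*$, with constants independent of $n$ and $k$,*
$$c\min\{1,\ m\,n^{-1/(4m-2)}\}\le\mathfrak M_n(k)\le\mathfrak L_n(k)\le Ck^2n^{-c/k}.$$

The proofs are in Appendix A.3. We note three consequences.

**(i)** Part (a) shows that $f_G=f_{G_*}$ if and only if $H_G=H_{G_*}$. For fixed $k$, the LSE estimates $H_{G_*}$ at a polynomial rate, uniformly over all true models.

**(ii)** For a small $c_0>0$ and $2k_*\le k\le c_0\log n/\log\log n$, both risks lie between $n^{-C/k}$ and $n^{-c/k}$. If $k=\lfloor\lambda\log n/\log\log n\rfloor$ with $0<\lambda\le c_0$, they therefore lie between $(\log n)^{-C/\lambda}$ and $(\log n)^{-c/\lambda}$ for large $n$. If $k\ge k_*\log n/\log\log n$, they stay bounded away from zero.

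**(iii)** The proof of part (b) only adds an affine function to each expert. ReLU, GELU and SiLU satisfy $\psi(z)-\psi(-z)=z$. The lower bound therefore also holds for two-layer experts with these activations, whenever the fitted width exceeds the true width by two and $\Theta$ is large enough.

Sigmoid and tanh experts have a further obstruction.

**Proposition 3.3.** *Let the experts be $\psi(a^\top x+b)$, where $\psi$ is the sigmoid or tanh function, and suppose $a_1^*\ne0$. There is a measure $G$ with $3k_*$ components such that $f_G=f_{G_*}$ and $\mathcal L(G,G_*)>0$.*

See Appendix B. If $\Theta$ contains the parameters of this $G$, no estimator of the routed expert is consistent on $\mathcal G_{3k_*}$. Under heavy over-specification, the ranking of polynomial and sigmoid experts proposed by Nguyen, Ho & Rinaldo (2024) is thus reversed.

## 4. The Exact Exponent

In this section $k\ge k_*\ge2$ are fixed.

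**Definition 4.1 (Genericity).** The measure $G_*$ is *generic* if its experts are not all equal and the vectors $\beta_j^*-\beta_{k_*}^*$, $j<k_*$, are linearly independent over $\mathbb Q$.

This holds for almost every parameter value, even when $d=1$. Affinely independent gate vectors always satisfy the second condition.

**Definition 4.2 (Exponents).** For $m\ge2$ put $a_0:=3-(p-1)(m-2)$. An integer pair $(m,a)$ with $0\le a\le m$ is *admissible* in the following two cases.

- *Type I:* $a\le\max\{0,a_0\}$. Set $\rho(m,a):=(p+1)m-1+a$.
- *Type II:* $\max\{0,a_0\}<a\le m-2$. Set
$$\rho(m,a):=\frac{2\,\big(p(m-1)+a-1\big)\big((p+1)(m-a)-1\big)}{p(2m-a-2)-2}.$$

The pairs $(1,0)$ and $(1,1)$ are also admissible, with $\rho(1,0):=1$ and $\rho(1,1):=2$. With maxima taken over admissible pairs, let
$$r(k):=\max\{\rho(m,a):mk_*+a\le k\},\qquad \bar r(k):=\max_a\rho(\lfloor k/k_*\rfloor,a),$$
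except that $\bar r(k_*):=1$.

The pair $(m,a)$ describes a fit that replicates every true expert $m$ times and gives one of them $a$ further components.

**Theorem 4.3.** *Let $G_*$ be generic. The following hold for $0<\delta\le1$.*

*(a) $\omega_k(\delta)\gtrsim\delta^{1/r(k)}$.*

*(b) $\omega_k(\delta)\lesssim\delta^{1/\bar r(k)}$.*

*(c) If the set of gate vectors allowed by $\Theta$ has diameter less than $2\min_{j\ne l}\|\beta_j^*-\beta_l^*\|$, then $\omega_k(\delta)\lesssim\delta^{1/r(k)}$.*

*Consequently, if the condition in (c) holds or if $r(k)=\bar r(k)$, then*
$$\mathfrak M_n(k)\asymp\mathfrak L_n(k)\asymp n^{-1/(2r(k))}.$$

The proof is in Appendices A.4–A.6. In the following remarks, $m=\lfloor k/k_*\rfloor$.

**(i)** The diameter condition holds, for example, when the true gate vectors are orthonormal and the fitted ones are constrained to have norm at most $1.4$.

**(ii)** That condition is unnecessary when $k<2k_*$, when $k-mk_*\ge m$, or when $p\ge3$ and $m\ge5$, because then $r(k)=\bar r(k)$. In the last case the exponent is simply $(p+1)m-1$. Indeed, a Type II value is at most $(p+1)m-1$ exactly when $(p-2)m+2a\ge2p+1$.

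**(iii)** For all $m\ge2$,
$$(p+1)m-1\le r(k)\le\bar r(k)\le(p+2)m-1.$$
Type II pairs change the leading constant for linear experts. As $m\to\infty$,
$$\frac{\bar r(k)}m\longrightarrow\max_{0\le\alpha\le1}\frac{4(1-\alpha^2)}{2-\alpha}=16-8\sqrt3\approx2.144.$$
The last row of Table 1 comes from $\rho(11,4)=169/7$.

**(iv)** The exponent also has a meaning for individual experts. Suppose the fitted gate vectors converge to the true ones, and group the components by their limits. The weighted average of the experts in group $j$ is then within $O(\|f_G-f_{G_*}\|^{1/r(k)})$ of $h_j^*$, and this order is attained. No diameter condition is needed for this statement; see the end of Appendix A.5.

## 5. Conclusions

Least squares learns the identifiable part of a mixture of polynomial experts at a polynomial rate. The rate deteriorates with the over-specification ratio according to an explicit formula. Logarithmic rates appear when the number of fitted experts grows with the sample size.

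**Limitations.** Three qualifications apply.

**(L.1)** If the diameter condition fails and $r(k)<\bar r(k)$, we only place the exponent between these two numbers. Translated copies of the true gates may then overlap, and we have not determined their exact effect.

**(L.2)** Our lower bounds are local minimax bounds. They do not exclude a faster rate at the single point $G_*$, for example after model selection.

**(L.3)** For $p\ge2$, the lower bounds use the full space of polynomials. Only the upper bounds transfer directly to the subfamily $(a^\top x+b)^p$.

**Future directions.** It would be useful to close the gap in (L.1) and to find the exact exponent when the true gates may also collide.

## A. Proofs of Main Results

### A.1. Auxiliary results

An *exponential polynomial* is a function $E(x)=\sum_{i\le K}u_i(x)e^{\xi_i^\top x}$ with $\deg u_i\le p$. The first lemma is a qualitative form of the Turán–Nazarov inequality (Nazarov, 1993).

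**Lemma A.1.** *Fix $K$, a bound on the $\|\xi_i\|$, a ball $B$, a bounded set $\mathcal K$ and a multi-index $\alpha$. Then $\sup_{\mathcal K}|\partial^\alpha E|\lesssim\|E\|_{L^2(B)}$, uniformly in $E$.*

*Proof.* For $d=1$, the function $E$ solves $\prod_i(\partial-\xi_i)^{p+1}E=0$. Solutions and their derivatives depend continuously on the $\xi_i$ and on the initial data. A nonzero solution has positive norm on every interval. Compactness, applied to the $\xi_i$ and to initial data of norm one, proves the claim. The constant is uniform over intervals of fixed length in a bounded set.

For $d>1$, take $x\in\mathcal K$. For a set of directions of measure $\gtrsim1$, the ray from $x$ contains a segment of $B$ of length $\gtrsim1$ at distance $\gtrsim1$ from $x$. Applying the univariate bound and integrating in polar coordinates bounds $|E(x)|$. The same holds on a neighborhood of $\mathcal K$. The univariate bound then controls directional derivatives, and polarization controls mixed ones. ∎

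**Restriction to a line.** Let $U(x,x')=\sum_ie^{\xi_i^\top x}u_i(x')$ with $\deg u_i\le p$. Fix $x,x'$, put $v=x'-x$, and define nodes $t_i$, coefficients $c_{iq}$ and a functional $\ell$ by
$$t_i=\xi_i^\top v,\qquad e^{\xi_i^\top x}u_i(x+yv)=\sum_{q=0}^pc_{iq}y^q,\qquad \ell(g)=\sum_{i,q}c_{iq}g^{(q)}(t_i).$$
Then
$$U(x,x')=\ell(1)+\sum_{q=1}^p\sum_ic_{iq},\qquad \ell(t^l)=\frac{d^l}{dy^l}U(x+yv,x+yv)\Big|_{y=0}.\tag{1}$$
Let $R(z):=\ell\big(t\mapsto1/(z-t)\big)$. For every polynomial $\Omega$,
$$\Omega(z)R(z)=\ell\Big(\frac{\Omega(z)-\Omega(t)}{z-t}\Big)+\ell\Big(\frac{\Omega(t)}{z-t}\Big).\tag{2}$$

**Lemma A.2.** *Let $Z\subset\mathbb R$ contain all nodes and have at most $K$ points. Suppose $Ks\le1$, and $|R(z)|\le W$ for all complex $z$ with $\operatorname{dist}(z,Z)=s$. Then, for $1\le q\le p$ and a constant $C_p$ depending only on $p$,*
$$\Big|\sum_ic_{iq}\Big|\le C_p\Big(Ks\sum_{i,q'}|c_{iq'}|+(Ks)^2W\Big).$$

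*Proof.* Consider the union of the open discs of radius $s$ centered on $Z$. Its boundary has length at most $2\pi Ks$, and each component $O$ has diameter at most $2Ks$. Pick $t_O\in O\cap Z$. Cauchy's formula gives
$$\frac1{2\pi\mathrm i}\oint_{\partial O}(z-t_O)^qR(z)\,dz=\sum_{t_i\in O}\sum_{q'\le q}\frac{q!}{(q-q')!}\,c_{iq'}(t_i-t_O)^{q-q'}.$$
Isolate the terms with $q'=q$ and sum over $O$. ∎

### A.2. Proof of Theorem 2.1

Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ denote the empirical norm and inner product. If the data come from $G$, then
$$\|f_{\widehat G_n}-f_G\|_n^2\le2\langle\varepsilon,f_{\widehat G_n}-f_G\rangle_n.\tag{3}$$

Consider the normalized differences $g=(f_{G'}-f_G)/\|f_{G'}-f_G\|$. Since $D_GD_{G'}g$ is an exponential polynomial, Lemma A.1 shows that they are uniformly bounded on the support of $\mu$. They are computed with boundedly many parameters, arithmetic operations and exponentials. Hence they form a VC-subgraph class (Karpinski & Macintyre, 1997).

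The uniform entropy bound (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives
$$\mathbb E\sup_g\big|\|g\|_n^2-1\big|+\mathbb E\sup_g|\langle\varepsilon,g\rangle_n|\lesssim n^{-1/2}.$$
Outside an event of probability $O(n^{-1/2})$, the first supremum is at most $1/2$. Then (3) yields $\|f_{\widehat G_n}-f_G\|\le4\sup_g|\langle\varepsilon,g\rangle_n|$. The error is always bounded, so its expectation is at most $C_kn^{-1/2}$.

The functions $f_G$ are bounded and Lipschitz in the maximum norm of the parameters, with constants independent of $k$. Their sup-norm entropy at radius $u$ is thus at most $Ck\log(C/u)$. Applying (3) and the entropy bound to the unnormalized differences gives $\mathbb E\|f_{\widehat G_n}-f_G\|^2\le C\sqrt{k/n}$.

For $G\in\mathcal U_n$, the sample laws under $G$ and $G_*$ have Kullback–Leibler divergence at most $1/(2\nu)$. Le Cam's two-point bound gives $\mathfrak M_n(k)\ge c\,\mathcal L(G,G_*)$. Finally, the upper bound on $\mathfrak L_n(k)$ follows from the triangle inequality through $G_*$. ∎

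### A.3. Proofs of Theorem 3.1 and Corollary 3.2

**Part (a).** Constants in this part do not depend on $k$, $k_*$ or $G_*$. Normalize both sets of weights to sum to one, and put
$$U(x,x'):=D_G(x)D_{G_*}(x)(H_G-H_{G_*})(x,x')=\sum_{i,j}w_iw_j^*e^{(\beta_i+\beta_j^*)^\top x}(h_i-h_j^*)(x').$$
The entire function $E(x)=U(x,x)$ is $O(1)$ on each fixed complex ball, and $\|E\|_{L^2(\mathbb B)}\lesssim\delta$.

Fix a large complex ball $\mathcal K\supset\mathbb B$, and let $E_L$ be the Taylor polynomial of $E$ of degree $L$. Expanding in Legendre polynomials on a cube inside $\mathbb B$ gives $\sup_{\mathcal K}|E_L|\le A^{L+1}\|E_L\|_{L^2(\mathbb B)}$ for some constant $A\ge1$. Cauchy's estimate on a larger ball gives $\sup_{\mathcal K}|E-E_L|\lesssim(2A)^{-L}$. Therefore
$$\sup_{\mathcal K}|E|\lesssim A^L\delta+2^{-L}.$$
Choosing $(2A)^{-L}\asymp\delta$ makes this $O(\delta^\theta)$ for a constant $\theta\in(0,1]$.

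Now restrict $U$ to a line. There are at most $K=kk_*$ bounded nodes, and $\sum|c_{iq}|\lesssim1$. By (1) and Cauchy's estimate, $|\ell(t^l)|\lesssim l!\,\delta^\theta$ for all $l$.

Add nodes with zero coefficients if necessary, and take $\Omega=\prod_{i\le K}(t-t_i)^{p+1}$, of degree $N=(p+1)K$. The last term in (2) vanishes. Hence $|\Omega(z)R(z)|\le(CN)^N\delta^\theta$ for bounded $z$.

With $s=CN\delta^{\theta/N}$, we get $|R(z)|\le1$ at distance $s$ from the set of nodes. If $Ks\le1$, Lemma A.2 and (1) give $|U(x,x')|\lesssim Ks$. If $Ks>1$, the same bound is trivial. The denominators are bounded below, so part (a) follows.

**Part (b).** Let $y_l=\cos\frac{(2l-1)\pi}{2m}$ for $l\le m$, and let $0<\epsilon\le\varrho$. Replace each true component $j$ by $m$ components with weight $w_j^*$, gate $\beta_j^*+\epsilon y_le_1$ and expert
$$h_j^*(x)+\tfrac\varrho2\big[(1-y_l^2)\epsilon x_1-y_l\big].$$
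The resulting $G$ lies in $\mathcal G_k$, and
$$(H_G-H_{G_*})(x,x')=\frac\varrho2\cdot\frac{\sum_le^{\epsilon y_lx_1}\big[(1-y_l^2)\epsilon x_1'-y_l\big]}{\sum_le^{\epsilon y_lx_1}}.$$
The average of $1-y_l^2$ is $1/2$, so the coefficient of $x_1'$ is $\gtrsim\epsilon$. Thus $\mathcal L(G,G_*)\gtrsim\epsilon$.

On the diagonal, put $u=\epsilon x_1$. We have
$$\int_{-1}^1\big[(1-y^2)u-y\big]e^{uy}\frac{dy}{\sqrt{1-y^2}}=\Big[\sqrt{1-y^2}\,e^{uy}\Big]_{-1}^1=0.$$
The coefficient of $u^i$ in $[(1-y^2)u-y]e^{uy}$ is a polynomial in $y$ of degree $i+1$. For $i\ge1$ it is bounded by $2/(i-1)!$ on $[-1,1]$.

Gauss–Chebyshev quadrature has equal weights at the $y_l$ and is exact to degree $2m-1$. So the terms with $i\le2m-2$ cancel in the numerator, and
$$\|f_G-f_{G_*}\|\le(C\epsilon/m)^{2m-1}.$$
Choose $\epsilon=c\min\{1,m\delta^{1/(2m-1)}\}$.

**The corollary.** For $k\le\log n$, combine both parts with Theorem 2.1 and Jensen's inequality. For $k>\log n$, the lower bound follows in the same way, and the upper bound is trivial because $\mathcal L$ is bounded. ∎

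### A.4. A sharp inverse inequality on the line

For fixed $m\ge2$, set
$$\kappa_a:=p(m-1)+a-1,\qquad \phi_a(\sigma):=(p+1)(m-a)-1+(p+2)a\sigma.$$
Direct calculation gives the following facts.

- We have $\phi_a(1)\ge2\kappa_a$ if and only if $a\le a_0$. Also, $(p+1)m-1+a_0=2m+2p$.
- For Type I, $\rho(m,a)=\phi_a(1)$. We put $\sigma(m,a):=1$.
- For Type II, the function $2\kappa_a\sigma-\phi_a(\sigma)$ is increasing and vanishes at a point $\sigma(m,a)\in(0,1)$. Moreover, $\rho(m,a)=\phi_a(\sigma(m,a))$.

**Lemma A.3.** *Let $\ell$ have boundedly many bounded nodes and bounded coefficients. Let $P(t)=\prod_{l=1}^m(t-b_l)$ have bounded real roots. Suppose that:*

1. *$|\ell(t^l)|\lesssim\delta$ for $l\le(p+2)m+2$;*
2. *$|P(t_i)|\lesssim\sqrt\delta$ at every node;*
3. *at most $j$ nodes are not roots of $P$.*

*If $r\ge\rho(m,a)$ for every admissible $(m,a)$ with $a\le j$, then $|\sum_ic_{iq}|\lesssim\delta^{1/r}$ for $1\le q\le p$ and $0<\delta\le1$.*

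*Proof.* If all nodes are within $\tau\lesssim1$ of a point $b$, then
$$q!\sum_ic_{iq}=\ell\big((t-b)^q\big)+O(\tau)=O(\delta+\tau).\tag{4}$$
This settles $m=1$.

Let $m\ge2$ and $s=\delta^{1/r}$. We may assume that $s$ is small. Let $Z$ consist of the nodes and the roots. By Lemma A.2, it suffices to prove
$$|R(z)|\lesssim1/s\qquad\text{whenever }\operatorname{dist}(z,Z)=s.\tag{5}$$
We postpone the case $p=j=1$ to Step 4.

**Step 1: Choice of $\Omega$.** Put $S_l=|z-b_l|\ge s$. Attach each non-root node to a nearest root. Label the roots that receive a node as $b_1,\dots,b_J$, where $J\le\min\{j,m\}$ and $S_1\ge\dots\ge S_J$.

For $1\le i\le J$, define $\sigma_i$ by $\phi_i(\sigma_i)=r$. Let $a$ be the largest index with $S_a\ge s^{\sigma_a}$, or $a=0$ if there is none. Take
$$T(t)=\prod_{l\le a}(t-b_l),\qquad\Omega=P^{p+1}T.$$
Using $S_l\ge s^{\sigma_a}$ for $l\le a$ and $S_l\ge s$ otherwise, we obtain
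$$|\Omega(z)|=\prod_{l\le a}S_l^{p+2}\prod_{l>a}S_l^{p+1}\ge s^{r+1}=\delta s.\tag{6}$$
For $a=0$ this uses $r\ge(p+1)m-1$. The first term on the right of (2) is $O(\delta)$, so it contributes $O(1/s)$ to $R(z)$.

Roots of $P$ contribute nothing to the second term. Let $t$ be a non-root node attached to $b_i$, and write
$$\tau=|t-b_i|,\qquad\Pi=\prod_{l\ne i}|t-b_l|.$$
Since $j\ge1$, we have $r\ge2m$. Thus $\tau^m\le|P(t)|\lesssim s^{r/2}$ gives $\tau\lesssim s$. It follows that $|z-t|\asymp S_i$ and $|t-b_l|\lesssim\max\{S_i,S_l\}$.

Every zero or pole of $y\mapsto\Omega(y)/(z-y)$ is at distance $\gtrsim\tau$ from $t$. Each differentiation at $t$ therefore costs at most a factor $O(1/\tau)$. The contribution of $t$ to $|R(z)|$ is at most a constant times
$$A_t:=\frac{|P(t)|\,\Pi^p\,|T(t)|}{S_i\,|\Omega(z)|}.$$

**Step 2: Nodes with $i\le a$.** Now $T(t)$ contains the factor $\tau$, and $\tau\Pi=|P(t)|$. Hence
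$$A_t\lesssim\frac{\delta\,\Pi^{p-1}\prod_{l\le a,\,l\ne i}|t-b_l|}{S_i\,|\Omega(z)|}.$$
If $a\ge2$, retain one factor $|t-b_l|$ with $l\le a$ and $l\ne i$. If $a=1$ and $p\ge2$, retain one factor $|t-b_l|$ from $\Pi^{p-1}$. Bound all other distances in the numerator by constants.

We have $|t-b_l|/S_i\lesssim S_l/\min\{S_i,S_l\}$. The effect is to replace one factor $S_l$ in (6) by $\min\{S_i,S_l\}$. In both cases this factor obeys the same lower bound that was used for $S_l$. Thus $A_t\lesssim1/s$.

If $a=p=1$, then $j\ge2$ and $r\ge\rho(m,2)=2m+1$. Thus $A_t\lesssim\delta s^{-2m-2}\le1/s$.

**Step 3: Nodes with $i>a$.** Put $a'=a+1$. Maximality of $a$ gives $s\le S_i\le S_{a'}<s^{\sigma_{a'}}$. So $S_i=s^\sigma$ with $\sigma_{a'}<\sigma\le1$.

In $A_t/|P(t)|$, up to constants:

- the index $i$ contributes $S_i^{-p-2}$;
- each $l\le a$ contributes at most $1/S_l\le1/S_i$;
- each of the other $m-a'$ indices contributes at most $\max\{S_i,S_l\}^p/S_l^{p+1}\le S_i^p/s^{p+1}$.

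Therefore $sA_t\lesssim s^{e(\sigma)}$, where
$$e(\sigma)=\frac r2+1-(p+1)(m-a')+\sigma\big(p(m-a')-p-1-a'\big).$$
This affine function satisfies
$$e(1)=\frac r2-m-p,\qquad e(\sigma_{a'})=\kappa_{a'}\sigma_{a'}-\frac r2.$$

Since $r=\phi_{a'}(\sigma_{a'})<\phi_{a'}(1)$ and $a'\le j$, the pair $(m,a')$ is not of Type I. Hence $\max\{0,a_0\}<a'\le\min\{j,m\}$. It follows that $r\ge\rho(m,\max\{0,a_0\})\ge2m+2p$, so $e(1)\ge0$.

If $a'\ge m-1$, then $e$ is decreasing, and $e(\sigma)\ge e(1)\ge0$. Otherwise $(m,a')$ is of Type II. Then $r\ge\rho(m,a')$ gives $\sigma_{a'}\ge\sigma(m,a')$, so $e(\sigma_{a'})\ge0$ as well. In both cases $A_t\lesssim1/s$, which proves (5).

**Step 4: The case $p=j=1$.** Here $r\ge2m$. If $Z$ has at most $m$ points, choose a new $P$ vanishing on $Z$ and use the case $j=0$.

Otherwise $Z=\{b_0,b_1,\dots,b_m\}$, where $b_0$ is the non-root node. Put $F(z)=(z-b_0)P(z)$. By (2), $R=V/F^2$ for a polynomial $V$ with coefficients $O(\delta)$. Write
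$$\frac1{F(z)^2}=\sum_{i=0}^m\Big[\frac{A_i}{(z-b_i)^2}+\frac{B_i}{z-b_i}\Big].$$
Then $A_i=F'(b_i)^{-2}>0$, and $A:=\sum_iA_i\ge P(b_0)^{-2}\gtrsim1/\delta$.

The residues of $(z-b_0)/F(z)^2$ sum to zero, so $A+\sum_iB_i(b_i-b_0)=0$. Thus $|B_i|\gtrsim A/\operatorname{diam}Z$ for some $i$. The residue $B_iV(b_i)+A_iV'(b_i)$ of $R$ is bounded. Hence
$$|V(b_i)|\lesssim\frac{(1+A\delta)\operatorname{diam}Z}{A}\lesssim\delta\operatorname{diam}Z.$$
It follows that $|V(z)|\lesssim\delta\max_l|z-b_l|$. Therefore $|R(z)|\lesssim\delta s^{-2m-1}\le1/s$. ∎

### A.5. Proof of Theorem 4.3(b) and (c)

Let $r=\bar r(k)$ for (b) and $r=r(k)$ for (c). If the claim fails, there is a sequence of pairs $(G,\delta)$ with
$$\delta\to0,\qquad\|f_G-f_{G_*}\|\le\delta,\qquad\mathcal L(G,G_*)/\delta^{1/r}\to\infty.$$
Translating all gates and rescaling weights, we may assume $\beta_{k_*}^*=0$ and $w_{k_*}^*=1$. Along a subsequence, the number of components is constant and $\beta_i\to\gamma_i$. Put
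$$\Gamma=\{\gamma_i\},\qquad I_\gamma=\{i:\gamma_i=\gamma\},\qquad\Delta_i=\beta_i-\gamma_i.$$
All estimates below are uniform for $x,x'$ in bounded sets.

We work in the ring of finite real combinations of symbols $[\gamma]$, $\gamma\in\mathbb R^d$, with $[\gamma][\gamma']=[\gamma+\gamma']$. This ring has no zero divisors. Define
$$\mathbf d(x)=\sum_iw_ie^{\Delta_i^\top x}[\gamma_i],\qquad\mathbf n(x,x')=\sum_iw_ie^{\Delta_i^\top x}h_i(x')[\gamma_i],$$
$$\mathbf D=\sum_jw_j^*[\beta_j^*],\qquad\mathbf N(x')=\sum_jw_j^*h_j^*(x')[\beta_j^*].$$

**Step 1: Separating the limiting frequencies.** We claim that, coefficientwise,
$$\mathbf n(x,x)\mathbf D-\mathbf N(x)\mathbf d(x)=O(\delta).\tag{7}$$
Let $E=D_GD_{G_*}(f_G-f_{G_*})$. By Lemma A.1, each fixed derivative of $E$ is $O(\delta)$. The coefficient of $[\xi]$ in (7) is $e^{-\xi^\top x}E_\xi(x)$, where $E_\xi$ collects the terms whose frequencies $\beta_i+\beta_j^*$ tend to $\xi$.

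Let $u$ range over these frequencies and $u'$ over the remaining ones. Set
$$\chi(y)=\prod_{u'}\Big[1-\prod_u\Big(1-\frac{(y-u')^\top(u-u')}{\|u-u'\|^2}\Big)^{p+1}\Big]^{p+1}.$$
This polynomial has bounded degree and bounded coefficients. It vanishes to order $p+1$ at each $u'$, and $\chi-1$ vanishes to order $p+1$ at each $u$. Hence $E_\xi=\chi(\partial)E=O(\delta)$, proving (7).

**Step 2: Approximate divisibility.** Let $\mathbb L$ be the group generated by the $\beta_j^*$. By genericity, the subring supported on $\mathbb L$ is a Laurent polynomial ring in $y_j=[\beta_j^*]$, $j<k_*$. In this subring, $\mathbf D=1+\sum_{j<k_*}w_j^*y_j$ is prime. It does not divide $\mathbf N(x)$ unless all the numbers $h_j^*(x)$ are equal. For every other $x$, arguing on each coset of $\mathbb L$ shows that
$$\mathbf n\mathbf D=\mathbf N(x)\mathbf d\quad\Longrightarrow\quad\mathbf D\text{ divides }\mathbf d.$$

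Let $\mathcal V$ be the space of elements supported on $\Gamma$, and let $\mathcal W=\{Q:\mathbf DQ\in\mathcal V\}$. Both spaces are finite-dimensional and do not change along the sequence. Define $Q(x)\in\mathcal W$ by requiring that $\mathbf DQ(x)$ be the orthogonal projection of $\mathbf d(x)$ onto $\mathbf D\mathcal W$.

The linear map $(\mathbf n,\mathbf d)\mapsto\mathbf n\mathbf D-\mathbf N(x)\mathbf d$ on $\mathcal V^2$ depends polynomially on $x$. Choose a closed ball on which its rank is constant and the $h_j^*(x)$ are not all equal. Its least nonzero singular value is bounded below there. So (7) gives $\mathbf d(x)-\mathbf DQ(x)=O(\delta)$ on that ball.

The coefficients of this difference are exponential polynomials, so Lemma A.1 extends the estimate to bounded sets. Substituting in (7) and dividing by $\mathbf D$, we obtain
$$\mathbf d(x)=\mathbf DQ(x)+O(\delta),\qquad\mathbf n(x,x)=\mathbf N(x)Q(x)+O(\delta).\tag{8}$$

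Write $\mathbf n(x,x')-\mathbf N(x')Q(x)=\sum_\gamma U_\gamma(x,x')[\gamma]$. The substitution $[\gamma]\mapsto e^{\gamma^\top x}$ and (8) give
$$D_G(x)(H_G-H_{G_*})(x,x')=\sum_\gamma e^{\gamma^\top x}U_\gamma(x,x')+O(\delta).$$
It therefore suffices to show that $U_\gamma=O(\delta^{1/r})$.

Each $U_\gamma$ has the form $\sum_ie^{\Delta_i^\top x}u_i(x')$ with bounded coefficients, and $U_\gamma(x,x)=O(\delta)$. Restrict it to the line through $x$ and $x'$. The nodes are $t_i=\Delta_i^\top v$, and condition 1 of Lemma A.3 follows from (1) and Lemma A.1.

**Step 3: Coloring, and proof of (b).** Choose a representative $\gamma_0$ of each coset of $\mathbb L$. To the point $\gamma=\gamma_0+\sum_{j<k_*}n_j\beta_j^*$, assign
$$\text{the color }\sum_jjn_j\bmod k_*\qquad\text{and the weight }\varpi(\gamma)=\prod_j(w_j^*)^{-n_j}.$$
Let $L_c$ be the linear functional that sends $[\gamma]$ to $\varpi(\gamma)$ if $\gamma$ has color $c$, and to zero otherwise.

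The $k_*$ points $\gamma+\beta_j^*$ have distinct colors, and $w_j^*\varpi(\gamma+\beta_j^*)=\varpi(\gamma)$. So all the $L_c$ agree on multiples of $\mathbf D$. By (8), the functions $L_c(\mathbf d(x))$ agree up to $O(\delta)$.

On our line,
$$L_c(\mathbf d(x+yv))=\int e^{ty}\,d\alpha_c(t),$$
where $\alpha_c$ puts a mass $\asymp1$ at $t_i$ for each $i$ such that $\gamma_i$ has color $c$. By Lemma A.1, the moments of the $\alpha_c$ of any fixed order agree up to $O(\delta)$. In particular, every color occurs when $\delta$ is small.

Some color has at most $m=\lfloor k/k_*\rfloor$ components. Take a monic $P$ of degree $m$ with bounded real roots that vanishes at their nodes. Then $\int P^2\,d\alpha_c=O(\delta)$ for every color $c$. By positivity, $|P(t_i)|\lesssim\sqrt\delta$ at every node. Lemma A.3 with $j=k$, together with (1), proves (b) for $k>k_*$.

If $k=k_*$, each color has exactly one component. The moments of orders zero and one then give $|t_i-t_l|\lesssim\delta$ for all $i,l$. Now (4) gives the exponent $1$.

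**Step 4: Proof of (c).** Let $\mathcal Z$ be the union of the supports of the elements of $\mathcal W$. Some single element of $\mathcal W$ has support $\mathcal Z$. The convex hull of the support of a product is the sum of the convex hulls for its factors. Thus every point $\zeta+\beta_j^*$, $\zeta\in\mathcal Z$, lies in $\operatorname{conv}\Gamma$.

These points are all distinct. Indeed, suppose $\zeta+\beta_j^*=\zeta'+\beta_l^*$ with $j\ne l$. Then $\zeta+\beta_l^*$ and $\zeta'+\beta_j^*$ differ by $2(\beta_l^*-\beta_j^*)$, contradicting the diameter condition.

Consequently $(\mathbf DQ)_{\zeta+\beta_j^*}=w_j^*Q_\zeta$ for $Q\in\mathcal W$, and all these points belong to $\Gamma$. They exhaust $\Gamma$ by (8), since every coefficient of $\mathbf d(0)$ is $\gtrsim1$. For $\gamma=\zeta+\beta_j^*$, equation (8) now gives
$$U_\gamma(x,x')=\sum_{i\in I_\gamma}w_ie^{\Delta_i^\top x}(h_i-h_j^*)(x')+O(\delta).\tag{9}$$
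It also shows that the functions $\mathbf d_{\zeta+\beta_l^*}(x)/w_l^*$, $l\le k_*$, agree up to $O(\delta)$.

Let $m=\min_l|I_{\zeta+\beta_l^*}|$ and $M=|I_\gamma|$. Then $M-m\le k-mk_*$. As in Step 3, there is a monic $P_0$ of degree $m$ with $|P_0(t_i)|\lesssim\sqrt\delta$ for $i\in I_\gamma$.

We next move the roots onto these nodes. If the nodes take at most $m$ values, choose $P$ vanishing at all of them. Otherwise choose $b_1,\dots,b_m$ among them to maximize the absolute Vandermonde determinant. The corresponding Lagrange polynomials $\lambda_l$ satisfy $|\lambda_l(t_i)|\le1$ for $i\in I_\gamma$. Therefore
$$P:=\prod_l(t-b_l)=P_0-\sum_lP_0(b_l)\lambda_l$$
is $O(\sqrt\delta)$ at these nodes, and at most $M-m$ of them are not roots. Lemma A.3, applied to the sum in (9), proves (c). ∎

For Remark (iv) in Section 4, note that $\Gamma\subset\{\beta_j^*\}$ forces $\mathcal Z=\{0\}$. Step 4 then needs no diameter condition, and (9) at $x=0$ bounds the error of each group average. The construction below has $\Gamma=\{\beta_j^*\}$ and attains this order in the first group.

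### A.6. Proof of Theorem 4.3(a)

Fix an admissible pair $(m,a)$ with $mk_*+a\le k$. Let $s\to0$ and $\delta=s^{\rho(m,a)}$. We construct $G\in\mathcal G_k$ with
$$\|f_G-f_{G_*}\|\lesssim\delta,\qquad\mathcal L(G,G_*)\gtrsim s.$$
For $(m,a)=(1,0)$, add the constant $s$ to $h_1^*$. In all other cases $\delta=o(s)$.

**Step 1: Reduction.** Suppose we have a scale $S\to0$, a measure $\alpha_1$ on $m+a$ bounded points $y_i$, and a measure $\alpha_0$ on $m$ bounded points. Suppose all masses lie in $[1/2,2]$. Suppose also that there are bounded coefficients $c_{iq}$ such that, uniformly for bounded $u$,
$$\int e^{Syu}\,d(\alpha_1-\alpha_0)(y)=O(\delta),\qquad\sum_{i,q}c_{iq}u^qe^{Sy_iu}=O(\delta),\qquad\Big|\sum_ic_{i1}\Big|\gtrsim s.\tag{10}$$

Replace the first true component by components with weights $w_1^*\alpha_1(\{y_i\})$, gates $\beta_1^*+Sy_ie_1$ and experts
$$h_1^*(x)+\frac{c}{\alpha_1(\{y_i\})}\sum_qc_{iq}x_1^q.$$
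Replace each component $j\ge2$ by components with weights $w_j^*\alpha_0(\{y\})$, gates $\beta_j^*+Sye_1$ and expert $h_j^*$, where $y$ ranges over the support of $\alpha_0$. For a small fixed $c>0$, assumption (A.3) gives $G\in\mathcal G_k$.

The first estimate in (10) yields
$$D_G(x)(H_G-H_{G_*})(x,x')=c\,w_1^*e^{(\beta_1^*)^\top x}\sum_{i,q}c_{iq}e^{Sy_ix_1}(x_1')^q+O(\delta).$$
The sum on the right is $O(\delta)$ on the diagonal. Its derivative in $x_1'$ at the origin is $\sum_ic_{i1}$. By Lemma A.1 in dimension $2d$, its $L^2(\mu\otimes\mu)$ norm is $\gtrsim s$. So (10) suffices.

For $(m,a)=(1,1)$, take $S=s$. Let $\alpha_1$ put mass $1/2$ at each of $\pm1$, let $\alpha_0$ put mass $1$ at $0$, and set $c_{\pm,0}=\mp1/2$ and $c_{\pm,1}=s/2$. Then (10) holds with $\delta=s^2$.

From now on $m\ge2$. Put $S=s^{\sigma(m,a)}$ and $N=(p+1)m+a$.

**Step 2: The nodes.** Given at least two multiplicities $n_l\ge2$ and distinct real points $u_l$, let $\zeta(u)$ be the sum of the coefficients of the terms $(z-u_l)^{-2}$ in the partial fraction expansion of $\prod_l(z-u_l)^{-n_l}$. Equivalently, $\zeta(u)$ is the sum of the coefficients of first derivatives in the corresponding confluent divided difference.

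We can choose $u$ with $\zeta(u)\ne0$. To see this, let $u_1=0$ and $u_2\to0$, with the other points fixed. Then $u_2^{n_1+n_2-2}\zeta(u)$ tends to
$$(-1)^{n_2}\left[\binom{n_1+n_2-3}{n_1-2}+\binom{n_1+n_2-3}{n_2-2}\right]\prod_{l\ge3}(-u_l)^{-n_l}\ne0.$$

We now choose base nodes $b_1,\dots,b_m$ and a number $\lambda$.

- *Type I.* Choose fixed $b_l$ with $\zeta(b)\ne0$, for the multiplicities $p+2$ when $l\le a$ and $p+1$ otherwise. Call all these nodes *outer*. Put $\lambda=1$.
- *Type II.* Put $\epsilon=s/S\to0$ and $N_0=(p+1)(m-a)$. The outer nodes are $b_l=l$ for $l\le a$. The *inner* nodes are $b_l=\epsilon u_l$ for $l>a$, where $u$ is fixed and $\zeta(u)\ne0$ for the multiplicities $p+1$. Put $\lambda=\epsilon^{N_0-1}$.

In both cases $\delta=\lambda S^{N-1}$. Let $\tau=\lambda S^p$. The points $y_i$ are the base nodes together with $b_l+\tau$ for $l\le a$.

**Step 3: The experts.** We use a basis of divided differences, as in Batenkov & Yomdin (2013). Consider these $N$ functionals of a smooth function $g$:

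- the derivatives $g^{(q)}(b_l)$, $q\le p$, at the outer nodes;
- the quotients $[g^{(p)}(b_l+\tau)-g^{(p)}(b_l)]/\tau$ for $l\le a$;
- for Type II, the divided differences on the $N_0$ initial segments of the list of inner nodes, each repeated $p+1$ times.

They are uniformly bounded in terms of the $C^N$ norm of $g$ on a fixed interval. As $s\to0$, they converge to a Hermite interpolation system, which is unisolvent on polynomials of degree less than $N$. Hence there is a combination $\Lambda$ of them, with convergent coefficients, such that
$$\Lambda(y^l)=0\quad(l<N-1),\qquad\Lambda(y^{N-1})=1.$$
Its limit is the divided difference of the limiting system.

Expand $\Lambda(g)=\sum_{i}\sum_{q\le p}\Lambda_{iq}g^{(q)}(y_i)$, and set $c_{iq}=\lambda S^q\Lambda_{iq}$. At inner nodes, $\Lambda_{iq}=O(1/\lambda)$. At the other nodes, $\Lambda_{iq}=O(1)$ for $q<p$ and $\Lambda_{ip}=O(1/\tau)$. So all the $c_{iq}$ are bounded. Taylor's theorem gives
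$$\sum_{i,q}c_{iq}u^qe^{Sy_iu}=\lambda\,\Lambda(e^{Syu})=O(\lambda S^{N-1})=O(\delta).$$

The difference quotients contribute zero to $\sum_i\Lambda_{i1}$. For Type I, this sum therefore tends to $\zeta(b)\ne0$, and $|\sum_ic_{i1}|\asymp S=s$.

For Type II, the coefficient in $\Lambda$ of the full inner divided difference tends to $\prod_{l\le a}(-l)^{-(p+2)}\ne0$. That divided difference has first-derivative coefficients summing to $\epsilon^{2-N_0}\zeta(u)$. All other functionals contribute $O(\epsilon^{3-N_0})$. Hence
$$\Big|\sum_ic_{i1}\Big|\asymp\lambda S\epsilon^{2-N_0}=s.$$

**Step 4: The gates.** Let $\alpha_1$ put mass $1$ at $b_l$ for $l>a$, and mass $1/2$ at each of $b_l$ and $b_l+\tau$ for $l\le a$. If $a=0$, take $\alpha_0=\alpha_1$. Otherwise let $\alpha_0$ be the $m$-point Gauss quadrature rule for $\alpha_1$.

Let $P=\prod_l(y-b_l)$, and let $P_m$ be the monic orthogonal polynomial of degree $m$ for $\alpha_1$. Its minimality gives
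$$\int P_m^2\,d\alpha_1\le\int P^2\,d\alpha_1\lesssim\tau^2.$$
The Gauss error formula now yields
$$\Big|\int e^{Syu}\,d(\alpha_1-\alpha_0)\Big|\lesssim S^{2m}\tau^2=\delta^2S^{-2\kappa_a}\le\delta.$$
The last inequality holds because $\rho(m,a)\ge2\kappa_a\sigma(m,a)$ for every admissible pair with $m\ge2$ and $a\ge1$.

It remains to check the masses of $\alpha_0$. Put $A=1$ for Type I and $A=\epsilon^{1-(m-a)}$ for Type II. Then $\tau A^2\to0$ and $1/|P'(b_l)|\lesssim A$. The Lagrange polynomials $\lambda_l$ of the base nodes are therefore $O(A)$-Lipschitz on bounded sets.

We have $|P_m(b_l)|\lesssim\tau$ and
$$\frac{P_m(y)}{P(y)}=1+\sum_l\frac{P_m(b_l)}{P'(b_l)(y-b_l)}.$$
So each Gauss node lies within $O(\tau A)$ of some $b_l$. Assign it to such an $l$. At this node, $\lambda_l=1+o(1)$ and all the other Lagrange polynomials are $o(1)$.

Since $\int\lambda_l\,d\alpha_0=\int\lambda_l\,d\alpha_1=1+o(1)$, the nodes assigned to $l$ have total mass $1+o(1)$. There are $m$ nodes and $m$ labels. Thus every Gauss mass is $1+o(1)$.

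This proves (10) and part (a). The final assertion of Theorem 4.3 follows from Theorem 2.1 and Jensen's inequality. ∎

## B. Non-identifiability of Sigmoid and Tanh Experts

*Proof of Proposition 3.3.* Since $\operatorname{sigmoid}(z)=(1+\tanh(z/2))/2$, it suffices to treat tanh. Put $z=(a_1^*)^\top x+b_1^*$, and define $z'$ in the same way from $x'$. The half-angle formula reads
$$\tanh z=\frac{e^{2z}\tanh2z+2\tanh0+e^{-2z}\tanh2z}{e^{2z}+2+e^{-2z}}.$$

Replace every true component by three components, multiplying its unnormalized gate by $e^{2z}$, $2$ and $e^{-2z}$. Keep the experts with $j\ge2$ unchanged. Give the three copies of the first component the experts $\tanh2z$, $\tanh0$ and $\tanh2z$. Then
$$(H_G-H_{G_*})(x,x')=\pi_1^*(x)\left[\frac{\cosh2z}{1+\cosh2z}\tanh2z'-\tanh z'\right].$$
This vanishes on the diagonal, so $f_G=f_{G_*}$. Because $a_1^*\ne0$, it is a nonzero analytic function of $(x,x')$. Assumption (A.2) then gives $\mathcal L(G,G_*)>0$. ∎
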